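# Norm-Bounded Structured Control With Multiple Criteria: An Elementary Convergence Proof

Claude

*Autonomous unpublished manuscript*

**Abstract—** Qi, Salapaka, Voulgaris, and Khammash studied structured $\ell_1/H_2/H_\infty$ synthesis with time-domain constraints and an $\ell_1$ bound on the Youla parameter. They showed that a feasible problem has an optimal solution and converging finite-dimensional lower bounds, and that finite impulse response upper bounds converge under an interior-point assumption. This paper gives a short proof of these results and of the accompanying uniqueness and convergence theorems, which require an $H_2$ cost and a rank condition. One inequality for a squared norm replaces the weak-star compactness arguments, and no perturbation analysis of the optimal value is needed. A separate argument shows that the gap between the bounds is $O(1/n)$ for strictly feasible problems with stable rational data, a step reference, and eventually constant templates. An example shows that this order cannot be improved.

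**Index Terms—** Convex synthesis, finite-dimensional approximation, multiobjective control, Youla parameter.

## NOMENCLATURE

Here $X=(X(k))_{k\ge0}$ is a sequence of real matrices.

| Symbol | Meaning |
|---|---|
| $\hat X(\lambda)$ | $\sum_k X(k)\lambda^k$. |
| $X*Y$ | Convolution. |
| $\Vert X\Vert_1$ | $\max_i\sum_{j,k}\lvert X_{ij}(k)\rvert$, the norm of $\ell_1$. |
| $\Vert X\Vert_2$ | $(\sum_{i,j,k}X_{ij}(k)^2)^{1/2}$, the norm of $\ell_2$, equal to the $H_2$ norm. |
| $\Vert X\Vert_{H_\infty}$ | Maximum of the spectral norm of $\hat X(\lambda)$ over $\lvert\lambda\rvert=1$. |
| $P_nX$ | The sequence $X(0),\dots,X(n),0,0,\dots$. |
| $T_n(X)$ | Block Toeplitz matrix $[X(i-j)]_{i,j=0}^n$, with $X(k)=0$ for $k<0$. |
| $\Vert T_n(X)\Vert$ | Its spectral norm. |

## I. INTRODUCTION

For several classes of information structure, controller synthesis is a convex problem in the Youla parameter $Q$. Qi, Salapaka, Voulgaris, and Khammash [1] used this fact to treat $\ell_1$, $H_2$, $H_\infty$, and time-domain specifications together. After bounding $\|Q\|_1$, they truncate the closed-loop maps to obtain lower bounds on the optimal cost, and they truncate $Q$ to obtain upper bounds. Their main result [1, Ths. 6.1 and 6.2] is that an optimal parameter exists and that both bounds converge, the upper ones under an interior-point assumption.

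The method has several predecessors. Finite-dimensional approximation of $Q$ is developed in [2], and for $H_2/H_\infty$ criteria in [3], [4]. Two-sided bounds without zero interpolation appear in [5], [6]. These works treat fewer criteria, and we know of no proof of the full result other than that in [1]. Convergence rates are known for related schemes. Lower bounds for certain $H_\infty$ problems are analyzed in [7], and the upper bounds in [8], [9] assume that the optimal response decays exponentially or is rational.

The proof in [1] has three parts. Existence and the lower bounds come from the Banach–Alaoglu theorem. The upper bounds come from continuity of the optimal value as a function of all constraint levels. Convergence of the minimizers, under a rank condition, comes from further weak-star subsequences and a lemma that turns coefficientwise convergence into norm convergence.

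Here the first and third parts both follow from one inequality, Lemma 3.1, and the second from truncating a point on a line segment. No subsequence, weak topology, or value function appears. The proof is also more informative. Under the rank condition, and with a positive $H_2$ weight, it bounds the distance to the optimal parameter by the computed gap. It also gives norm convergence when the cost contains an $H_\infty$ term, a case excluded in [1, Th. 6.4].

The tools are classical. Lemma 3.1 is a form of the projection inequality for convex sets [10]. The use of least-norm points to intersect nested convex sets is a standard Hilbert space argument, and mixing with a strictly feasible point is the usual use of Slater's condition. The rate estimate uses Fejér means [11]. What is offered here is their application to this problem, together with the resulting error bounds.

Section II states the problem, and Section III contains the entire proof. Section IV, which that proof does not need, establishes the rate. Examples follow in Section V and conclusions in Section VI.

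## II. OPTIMAL PERFORMANCE WITH MULTIPLE OBJECTIVES

### A. The Norm-Bounded Problem

The closed-loop maps are
$$R^i(Q)=H^i-U^i*Q*V^i,\qquad i=1,\dots,7,$$
where $H^i,U^i,V^i\in\ell_1$ and $R^7$ is scalar. The response to a bounded reference $r$ is $s=r*R^7(Q)$. It must lie between two bounded templates $a$ and $b$.

The structure is described by subspaces $S_0,S_1,\dots$ of matrices. For $\gamma>0$, put
$$B=\{Q:\ Q(k)\in S_k\text{ for all }k,\ \|Q\|_1\le\gamma\},\qquad B_n=P_nB .$$
Then $B_n$ is a compact, convex, finite-dimensional subset of $B$. The triangular, Toeplitz, band, delayed sharing, and symmetric structures of [1] all have this form, because each imposes linear conditions on individual coefficients.

Given $c_1,\dots,c_6\ge0$, define the cost and the largest constraint violation by
$$f(Q)=c_1\|R^1\|_1+c_2\|R^2\|_2^2+c_3\|R^3\|_{H_\infty},$$
$$g(Q)=\max\Big\{\|R^4\|_1-c_4,\ \|R^5\|_2^2-c_5,\ \|R^6\|_{H_\infty}-c_6,\ \sup_k\,[s(k)-b(k)],\ \sup_k\,[a(k)-s(k)]\Big\}.$$
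The problem, called the auxiliary problem in [1], is
$$\nu=\inf\{f(Q):Q\in B,\ g(Q)\le0\}.\tag{1}$$

We call (1) *strictly feasible* if $g(\bar Q)<0$ for some $\bar Q\in B$. The interior-point assumption of [1] implies this. Indeed, it keeps the problem feasible when the three levels and both templates are tightened by a small $\delta>0$.

*Remark:* The displayed formulas were missing from the copy of [1] available to us, so the problem has been restated from its text in our own notation. The coprime factorizations of [1] serve to bring a controller design problem into the form (1). The theorems concern (1) itself, and no lemma of [1] is used below.

### B. The Finite-Dimensional Problems

Obtain $f_n$ and $g_n$ from $f$ and $g$ by three changes. Replace $R^i$ by $P_nR^i$ in the $\ell_1$ and $\ell_2$ norms, replace $\|R^i\|_{H_\infty}$ by $\|T_n(R^i)\|$, and restrict the suprema to $k\le n$. With $\inf\emptyset=\infty$, set
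$$\nu_n=\inf\{f_n(Q):Q\in B,\ g_n(Q)\le0\},\tag{2}$$
$$\nu^n=\inf\{f(Q):Q\in B_n,\ g(Q)\le0\}.\tag{3}$$

We use the following textbook facts about $X,Y\in\ell_1$ (see, e.g., [12]). First, $\|X*Y\|_1\le\|X\|_1\|Y\|_1$. Second, if $X$ has $p$ rows, then $\|X\|_2$ and $\|X\|_{H_\infty}$ are at most $\sqrt p\,\|X\|_1$. Third, $\|T_n(X)\|\uparrow\|X\|_{H_\infty}$, because the $T_n(X)$ are the finite sections of convolution by $X$ on $\ell_2$. Together with causality, these facts give two properties.

- **(P1)** The functions $f,g,f_n,g_n$ are convex and continuous on $\ell_1$, and $f_n,g_n$ depend only on $P_nQ$.
- **(P2)** For each $Q\in\ell_1$, $f_n(Q)\uparrow f(Q)$ and $g_n(Q)\uparrow g(Q)$.

By (P1), the infima (2) and (3) are attained in the compact set $B_n$ whenever they are finite. By (P2) and the inclusions $B_n\subset B_{n+1}\subset B$,
$$\nu_n\le\nu_{n+1}\le\nu\le\nu^{n+1}\le\nu^n .$$

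## III. PROBLEM SOLUTION

**Lemma 3.1:** Let $C$ be a convex set and let $\phi(x)=h(x)+\|A(x)\|_2^2$, where $h:C\to\mathbb R$ is convex and $A:C\to\ell_2$ is affine. If $x$ minimizes $\phi$ on $C$, then
$$\|A(y)-A(x)\|_2^2\le\phi(y)-\phi(x)\qquad\text{for all }y\in C.$$

*Proof:* For $0<t<1$, expanding the square gives
$$\phi(x)\le\phi\big((1-t)x+ty\big)\le(1-t)\phi(x)+t\phi(y)-t(1-t)\|A(y)-A(x)\|_2^2 .$$
Subtract $\phi(x)$, divide by $t$, and let $t\to0$. ∎

### A. Existence and Lower Bounds

The first theorem contains [1, Th. 6.1].

**Theorem 3.1:** If (1) is feasible, then it has an optimal solution $Q^\star$, and $\nu_n\uparrow\nu$.

*Proof:* Let $\mu=\lim\nu_n\le\nu$. The sets
$$C_n=\{Q\in B:\ f_n(Q)\le\mu,\ g_n(Q)\le0\}$$
are convex and decreasing. They are nonempty, since $C_n$ contains the minimizers of (2). Truncation by $P_n$ maps $C_n$ into the compact set $C_n\cap B_n$ without increasing the $\ell_2$ norm. Hence $C_n$ has a point $X_n$ of least $\ell_2$ norm.

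For $m\ge n$ we have $X_m\in C_n$, so Lemma 3.1 with $\phi=\|\cdot\|_2^2$ gives
$$\|X_m-X_n\|_2^2\le\|X_m\|_2^2-\|X_n\|_2^2 .$$
The numbers $\|X_n\|_2^2$ are thus nondecreasing, and they are bounded because $X_n\in B$. The same inequality then shows that $(X_n)$ is Cauchy in $\ell_2$. Call its limit $Q^\star$.

For $m\ge n$, the point $P_nX_m$ lies in the closed set $C_n\cap B_n$, and therefore so does $P_nQ^\star$. Since this holds for every $n$, we have $Q^\star\in B$. By (P1) and (P2), $g(Q^\star)\le0$ and $f(Q^\star)\le\mu$. Hence $\nu\le f(Q^\star)\le\mu\le\nu$. ∎

### B. Upper Bounds

The second theorem contains [1, Th. 6.2].

**Theorem 3.2:** If (1) is strictly feasible, then (3) is feasible for all large $n$, and $\nu^n\downarrow\nu$.

*Proof:* Take $\bar Q\in B$ with $g(\bar Q)<0$. For $0<t<1$, the point $Y=(1-t)Q^\star+t\bar Q$ lies in $B$ and has $g(Y)<0$. Since $P_nY\to Y$ in $\ell_1$, (P1) shows that $P_nY$ is feasible for (3) when $n$ is large, and that
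$$\lim_n\nu^n\le f(Y)\le(1-t)\nu+tf(\bar Q).$$
Let $t\to0$. ∎

### C. Uniqueness and Convergence of the Minimizers

The third theorem gives the conclusions of [1, Ths. 6.3 and 6.4, Lemma 6.5], with no restriction on $c_3$.

**Theorem 3.3:** Suppose that (1) is feasible and $c_2>0$. Let $Q^\star$, $Q_n$, and $Q^n$ be minimizers of (1), (2), and (3), the last for those $n$ with $\nu^n<\infty$.

1) The following bounds hold:
$$c_2\|R^2(Q^n)-R^2(Q^\star)\|_2^2\le\nu^n-\nu,\qquad c_2\|P_n(R^2(Q_n)-R^2(Q^\star))\|_2^2\le\nu-\nu_n .$$

2) Suppose also that $\hat U^2$ has full column rank and $\hat V^2$ has full row rank on the unit circle. Let $\kappa>0$ be the minimum there of $\sigma_{\min}(\hat U^2)\,\sigma_{\min}(\hat V^2)$. Then $Q^\star$ and $Q^n$ are unique, and
$$\|Q^n-Q^\star\|_2^2\le\frac{\nu^n-\nu_n}{c_2\kappa^2}.$$

If (1) is strictly feasible, all these bounds tend to zero.

*Proof:* The point $Q^n$ is feasible for (1), and $Q^\star$ is feasible for (2) with $f_n(Q^\star)\le\nu$. Part 1) is therefore Lemma 3.1, applied to (1) with $A=\sqrt{c_2}R^2$ and to (2) with $A=\sqrt{c_2}P_nR^2$.

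Under the rank condition, Parseval's identity gives
$$\|R^2(Q)-R^2(Q')\|_2\ge\kappa\|Q-Q'\|_2 .$$
By Lemma 3.1, two minimizers of (1), or two of (3), have the same $R^2$, so they coincide. The estimate in 2) follows from 1) and $\nu_n\le\nu$. The last assertion follows from Theorems 3.1 and 3.2. ∎

*Remark:* In case 2), strict feasibility gives $Q^n\to Q^\star$ in $\ell_2$. Thus every $R^i(Q^n)$ converges in $\ell_2$. Since $\|Q^n\|_1\le\gamma$, the whole sequence $Q^n$ also converges weak-star in $\ell_1$. Appendix B adds $\ell_1$ convergence of the maximal rows of $R^1$ when $c_1>0$.

*Remark:* We read the rank hypothesis of [1] as referring to the channel of the quadratic cost, on which its strict convexity argument rests. A hypothesis on the constraint channels alone cannot give uniqueness: if $U^1=U^2=U^3=0$, every feasible point is optimal.

## IV. RATE OF CONVERGENCE

A solution of the lower problem can be converted directly into a feasible point of the upper problem. For strictly feasible problems, this gives a second proof that both bounds converge, and it gives a rate. We assume in this section that:

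- $r$ is the unit step;
- $a$ and $b$ are constant for $k\ge N$;
- $X'(k)=kX(k)$ defines an element of $\ell_1$ for each $X$ among $H^i,U^i,V^i$.

The last condition holds for stable rational data. All three hold in [1], where the data are polynomial.

The Fejér mean $W_n=(P_0+\dots+P_n)/(n+1)$ multiplies the $k$th coefficient by
$$w_k=\max\{0,\,1-k/(n+1)\}.$$
It maps $B$ into $B_n$.

**Lemma 4.1:** There is a constant $L$ such that, for all $n$ and all $Q\in B$,
$$f(W_nQ)\le f_n(Q)+\frac L{n+1},\qquad g(W_nQ)\le g_n(Q)+\frac L{n+1}.$$

*Proof:* See Appendix A. ∎

If (1) is strictly feasible, truncating a strictly feasible point gives an index $m$ and a point $\bar Q\in B_m$ with $g(\bar Q)=-\delta<0$.

**Theorem 4.1:** Under the assumptions of this section, let (1) be strictly feasible. Then
$$\nu^n-\nu_n\le\frac{L}{n+1}\Big(1+\frac{f(\bar Q)}{\delta}\Big)\qquad\text{for all }n\ge m.$$

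*Proof:* Let $Q_n$ minimize (2). Put $\varepsilon=L/(n+1)$ and $t=\varepsilon/(\varepsilon+\delta)$, and consider
$$Y=(1-t)W_nQ_n+t\bar Q\in B_n .$$
By convexity and Lemma 4.1, $g(Y)\le(1-t)\varepsilon-t\delta=0$. Hence
$$\nu^n\le f(Y)\le\nu_n+\varepsilon+tf(\bar Q),$$
and $t\le\varepsilon/\delta$. ∎

## V. EXAMPLES

In both examples, $Q$ is scalar and unstructured, all $c_i=1$, $r$ is the unit step, $a\equiv-1$, and $b\equiv1$. Channels that are not specified are zero.

*The order $1/n$ is attained.* Let $\gamma=1$ and $\hat R^1=1-(1-\lambda)\hat Q$. Then $g\equiv-1$ and $f(Q)\ge|\hat R^1(1)|=1=f(0)$, so $\nu=\nu^n=1$. Take $Q(k)=1/(n+1)$ for $k\le n$ and zero afterwards. The only nonzero coefficient of $P_nR^1$ is $R^1(0)=1-1/(n+1)$. Therefore $\nu^n-\nu_n\ge1/(n+1)$.

*Feasibility alone does not suffice in Theorem 3.2.* Let $\gamma=2$ and $\hat R^5=[\,1,\ \ 1-(1-\lambda/2)\hat Q\,]^T$. The only feasible parameter is $Q(k)=2^{-k}$. Hence $\nu=0$, while $\nu^n=\infty$ for every $n$.

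## VI. CONCLUSION AND DISCUSSION

The existence and convergence theory of [1] follows from properties (P1) and (P2) and one inequality for a squared norm. Further $\ell_1$, $H_2$, $H_\infty$, or template criteria preserve (P1) and (P2), so they require no new argument. As in [1], the results concern the problem with the bound $\|Q\|_1\le\gamma$. They transfer to the problem without that bound whenever its other constraints already imply it.

## APPENDIX

### A. Proof of Lemma 4.1

We first estimate each criterion with $W_nR^i(Q)$ in place of $R^i(W_nQ)$.

Since $0\le w_k\le1$ and $w_k=0$ for $k>n$, we have $\|W_nX\|_p\le\|P_nX\|_p$ for $p=1,2$. For $|\lambda|=1$, the matrices $E=(n+1)^{-1/2}[I,\bar\lambda I,\dots,\bar\lambda^nI]^T$ are isometries. With the appropriate block size on each side,
$$E^*T_n(X)E=\sum_kw_kX(k)\lambda^k .$$
Hence $\|W_nX\|_{H_\infty}\le\|T_n(X)\|$.

The step response of $W_nR^7(Q)$ is
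$$\tilde s(k)=\frac1{n+1}\sum_{j=0}^n s(\min\{k,j\}).$$
Each term is at most $g_n(Q)+b(\min\{k,j\})$, and $b(\min\{k,j\})=b(k)$ whenever $j\ge N$. Thus, for every $k$,
$$\tilde s(k)-b(k)\le g_n(Q)+\frac{2N\sup_j|b(j)|}{n+1}.$$
The lower template is handled in the same way.

It remains to compare the two maps. Omitting the channel index, the coefficient of $R(W_nQ)-W_nR(Q)$ at time $\tau$ is
$$(1-w_\tau)H(\tau)+\sum_{i+k+j=\tau}(w_\tau-w_k)\,U(i)Q(k)V(j).$$
Here $0\le1-w_\tau\le\tau/(n+1)$ and $|w_\tau-w_k|\le(i+j)/(n+1)$. Taking absolute values entrywise gives
$$\|R(W_nQ)-W_nR(Q)\|_1\le\frac{\|H'\|_1+\gamma\big(\|U'\|_1\|V\|_1+\|U\|_1\|V'\|_1\big)}{n+1}.$$
Both maps are bounded in $\ell_1$, uniformly in $n$ and $Q\in B$. Each criterion is Lipschitz on bounded subsets of $\ell_1$, so the lemma follows. ∎

### B. Convergence of the Maximal Rows

Assume strict feasibility, the hypotheses of Theorem 3.3, part 2), and $c_1>0$. Let $x$ be a row of $R^1(Q^\star)$ with $\|x\|_1=\|R^1(Q^\star)\|_1$, and let $x^n$ be the same row of $R^1(Q^n)$. We show that $\|x^n-x\|_1\to0$, by the argument of Scheffé's lemma.

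Each of the three terms of $f$ is the supremum of its truncated versions, and $Q^n\to Q^\star$ coefficientwise. Hence the lower limit of each term along $Q^n$ is at least its value at $Q^\star$. Their sum converges to $f(Q^\star)$, so each term converges. In particular, $\limsup_n\|x^n\|_1\le\|x\|_1$. For every $j$, the triangle inequality gives
$$\|x^n-x\|_1\le\|x^n\|_1-\|x\|_1+2\|P_j(x^n-x)\|_1+2\|x-P_jx\|_1 .$$
Let $n\to\infty$ and then $j\to\infty$. ∎
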